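# Cautious Monotonicity of Countable Order-Consistent Programs is Equivalent to Fixed Point Transfinite Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Turner proved that adding a consequence to an order-consistent normal logic program leaves its answer sets unchanged. We determine which axioms this theorem requires. For countable programs, over $\mathsf{ACA}_0$, it is equivalent to fixed point transfinite recursion, and so cannot be proved in $\mathsf{ATR}_0$. The equivalence holds level by level: for each nonempty countable well-order $\Lambda$, the theorem for programs with levels in $\Lambda$ is equivalent to the iteration of fixed points of positive arithmetical operators along $\Lambda$. The same is true of Fages' consistency theorem. For programs of arbitrary size, over ZF, Turner's theorem is provable for one level and is equivalent to the axiom of choice for two.

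## 1 Introduction

Under the answer set semantics, storing one consequence of a program as a fact can destroy another (Dix 1991). Turner (2001) showed that this failure of "cautious monotonicity" cannot occur in an "order-consistent" program (Sato 1990). In such a program the atoms have well-ordered levels, and an atom may depend both positively and negatively only on atoms of lower level. Turner also showed, with the following infinite program, that it is not enough to forbid atoms from depending negatively on themselves.

$$
\begin{aligned}
a_m &\leftarrow \mathit{not}\ c,\ \mathit{not}\ a_n \qquad (0\le m<n)\\
c &\leftarrow a\\
a &\leftarrow \mathit{not}\ b\\
b &\leftarrow \mathit{not}\ a
\end{aligned}
$$

Its only answer set is $\{a,c\}$, and adding $c\leftarrow$ creates the answer set $\{b,c\}$. Here $c$ is a consequence only because the first line has no solution when $c$ is false. This suggests that cautious monotonicity, although it is phrased as a ban on new answer sets, asserts that certain sets exist. We ask which sets.

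For countable programs the setting for this question is second-order arithmetic (Simpson 2009). Our base theory is $\mathsf{ACA}_0$, which provides all arithmetically definable sets. For a well-order $\Lambda$ and a set $H$, write

$$H_\alpha=\{n:(n,\alpha)\in H\},\qquad H_{<\alpha}=\{(n,\beta)\in H:\beta<\alpha\}.$$

*Fixed point transfinite recursion along $\Lambda$*, written $\mathrm{FTR}(\Lambda)$, is the following scheme. For each arithmetical formula $A(X,Y,x,y)$ that is positive in $X$ (parameters are allowed), there is a set $H$ such that

$$n\in H_\alpha\iff A(H_\alpha,H_{<\alpha},n,\alpha)\qquad(n\in\mathbb N,\ \alpha\in\Lambda).\tag{1}$$

The fixed points need not be least. Call an order-consistent program with levels in $\Lambda$ a *$\Lambda$-program*.

**Theorem 1 (Level-by-Level Theorem).** *Over $\mathsf{ACA}_0$, for countable programs and each nonempty countable well-order $\Lambda$, the following are equivalent.*

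- (a) *Every $\Lambda$-program is consistent.*
- (b) *If $a$ is a consequence of a $\Lambda$-program $P$, then $P$ and $P\cup\{a\leftarrow\}$ have the same answer sets.*
- (c) *Every consistent $\Lambda$-program is cautiously monotonic.*
- (d) $\mathrm{FTR}(\Lambda)$.

*For $\Lambda=1$ the equivalence remains true if (a)–(c) are restricted to signed programs.*

Asserted for all $\Lambda$, statement (a) is the theorem of Fages (1994), (b) is Turner's theorem, and (d) gives the system $\mathsf{FTR}_0$ of Strahm (2000). Avigad (1996) proved that $\mathrm{FTR}(1)$ is equivalent over $\mathsf{ACA}_0$ to arithmetical transfinite recursion, $\mathsf{ATR}_0$.

**Corollary 1 (Strength Corollary).** *Over $\mathsf{ACA}_0$, for countable programs, each of (a), (b) and (c) is equivalent to*

1. *$\mathsf{ATR}_0$, when asserted for signed programs, or for $n$-programs with $n\ge1$ fixed;*
2. *"every set belongs to a countable coded $\omega$-model of $\mathsf{ATR}_0$," when asserted for $\omega$-programs;*
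3. *$\mathsf{FTR}_0$, when asserted for all order-consistent programs.*

Strahm showed that $\mathsf{FTR}_0$ has proof-theoretic ordinal $\varphi200$. This lies above the ordinal $\Gamma_0$ of $\mathsf{ATR}_0$, the traditional limit of predicative reasoning, and below the ordinal of $\Pi^1_1\text{-}\mathsf{CA}_0$. So Turner's theorem is unprovable in $\mathsf{ATR}_0$. On the other hand, it does not imply $\Pi^1_1$ comprehension, which is the principle behind the least fixed points in his proof.

For uncountable programs a different axiom is at stake.

**Theorem 2 (Choice Theorem).** *For programs of arbitrary size, ZF proves (b) for $1$-programs. Over ZF, each of the following is equivalent to the axiom of choice: Fages' theorem; Turner's theorem; (c) for $2$-programs; (a) for $1$-programs.*

We know of no earlier determination of the strength of either theorem. The closest work is Avigad's, and the signed case of Corollary 1 rests on a translation of his result. Suzuki and Yokoyama (2023) study the computational content of his fixed point principle. Bezem, Grabmayer and Walicki (2012) relate the existence of kernels in other classes of digraphs to weak König's lemma and to choice principles, and Spanring (2017) studies the role of choice in abstract argumentation.

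The proofs run as follows. We first derive (b) from (a) by deleting rules, which avoids well-founded models. The last three rules of Turner's example then take us from (c) to (d). The main difficulty is the step from (d) to (a). Lifschitz and Turner (1994) decompose an order-consistent program into signed components, and each component can be solved with one fixed point. But a single level may contain infinitely many components, so this method spends $\omega$ fixed points on each level. We show in Section 6 that one suffices.

## 2 Normal Logic Programs

A *program* is a set of rules

$$a\leftarrow b_1,\dots,b_m,\ \mathit{not}\ c_1,\dots,\mathit{not}\ c_n,$$

with *head* $a$, *positive subgoals* $b_i$ and *negated subgoals* $c_j$. A rule without subgoals is a *fact*.

A *derivation* from $P$ is a finite tree of rules of $P$ in which the heads of the children of each rule are its positive subgoals. Its *conclusion* is the head at the root. A set $X$ *permits* a derivation if it contains none of the derivation's negated subgoals. Let $\Gamma_P(X)$ be the set of conclusions of the derivations that $X$ permits. This is the least set closed under the reduct of $P$ relative to $X$.

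An *answer set* is a fixed point of $\Gamma_P$ (Gelfond and Lifschitz 1988). An atom belongs to an answer set $X$ exactly when it is the head of a rule whose body is true in $X$.

A program is *consistent* if it has an answer set. Its *consequences* are the atoms that lie in all its answer sets. It is *cautiously monotonic* if each of its consequences remains a consequence when any one of them is added as a fact.

A *step* leads from the head of a rule to one of its subgoals. Let $P_a^+$ and $P_a^-$ consist of the atoms reached from $a$ by paths with an even and an odd number of negated steps, respectively. In particular $a\in P_a^+$. The following is immediate.

**Fact 1.** *A derivation with conclusion in $P_a^+$ has all its heads in $P_a^+$ and all its negated subgoals in $P_a^-$. The same holds with the signs exchanged.*

We call $P$ a *$\Lambda$-program* if it has a *level mapping* $\lambda$ from atoms to $\Lambda$, with $\lambda(b)<\lambda(a)$ whenever $b\in P_a^+\cap P_a^-$. It is *order-consistent* if it is a $\Lambda$-program for some well-order $\Lambda$. In that case $a\notin P_a^-$ for every $a$. The $1$-programs, in which $P_a^+\cap P_a^-$ is always empty, are called *strict*.

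A step *respects* a set $S$ if it is positive and has both ends or neither end in $S$, or is negated and has exactly one end in $S$. A program is *signed* if some set is respected by all its steps (Kunen 1989). Signed programs are strict.

In second-order arithmetic, atoms and rules are coded by numbers. We do not assume that the consequences of a program form a set. We use three standard theorems of $\mathsf{ACA}_0$.

- Transfinite induction for arithmetical formulas holds along every well-order (Simpson 2009, V.2.1).
- If a tree has no infinite path, its Kleene–Brouwer order is a well-order (Simpson 2009, V.1.3). In this order a sequence lies above its proper extensions.
- If $\Theta$ is a well-order, so is $3^\Theta$ (Hirst 1994). This is the set of finitely supported functions $\Theta\to\{0,1,2\}$, compared at the greatest point where they differ.

## 3 Consistency and Cautious Monotonicity

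The arguments of this section are valid both in $\mathsf{ACA}_0$ and in ZF.

**Lemma 1 (Deletion Lemma).** *Let $a\notin P_a^-$, and let $X$ be an answer set for $P\cup\{a\leftarrow\}$ but not for $P$. There is a program $P'$, obtained from $P$ by deleting rules and adding facts, such that every answer set for $P'$ is an answer set for $P$ that omits $a$.*

*Proof.* Let $D=\Gamma_P(X)$, so that $D\subseteq X$. If $a$ were in $D$, we could replace each use of $a\leftarrow$ by a derivation from $P$ and obtain $D=X$. Hence $a\notin D$. By Fact 1, no derivation of an atom of $P_a^-$ uses $a\leftarrow$. Hence $X\cap P_a^-\subseteq D$.

Form $P'$ by deleting the rules with heads in $P_a^+\setminus D$ and adding the atoms of $X\cap P_a^-$ as facts. Any answer set $Y$ for $P'$ satisfies

$$Y\cap P_a^+\subseteq D\subseteq X,\qquad X\cap P_a^-\subseteq Y.$$

In particular $a\notin Y$.

Each added fact has a derivation from $P$ permitted by $X$. Its negated subgoals lie in $P_a^+\setminus X$, so $Y$ permits it too. Thus $\Gamma_{P'}(Y)\subseteq\Gamma_P(Y)$.

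Now take a derivation from $P$ that is permitted by $Y$ and has its conclusion in $P_a^+$. Its negated subgoals lie in $P_a^-\setminus Y$, so $X$ permits it, and its conclusion is in $D$. Applying this to subderivations, we see that no derivation from $P$ permitted by $Y$ uses a deleted rule. Thus $\Gamma_P(Y)=\Gamma_{P'}(Y)=Y$. ∎

**Proposition 1.** *For $\Lambda$-programs, and likewise for signed programs, (a) implies (b) and (b) implies (c).*

*Proof.* Assume (a), and let $a$ be a consequence of $P$. Every answer set for $P$ contains $a$, and so remains an answer set when $a\leftarrow$ is added. Both classes are closed under deleting rules and adding facts. So if a new answer set appeared, (a) and Lemma 1 would give an answer set for $P$ without $a$. This proves (b), and (c) follows at once from (b). ∎

The next lemma isolates the mechanism of Turner's example.

**Lemma 2 (Switching Lemma).** *Let $R\subseteq P$ be consistent, and let $a,b,c$ be new atoms. Form $P^*$ from $P$ by adding $\mathit{not}\ c$ to the body of each rule outside $R$, and adding the rules*

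$$c\leftarrow a,\qquad a\leftarrow\mathit{not}\ b,\qquad b\leftarrow\mathit{not}\ a.$$

*Then $P^*$ is consistent. If $P^*$ is cautiously monotonic, then $P$ is consistent.*

*Proof.* The answer sets for $P^*$ are the sets $\{a,c\}\cup Y$, where $Y$ is an answer set for $R$, and the sets $\{b\}\cup X$, where $X$ is an answer set for $P$. If $P$ is inconsistent, then $a$ and $c$ are consequences of $P^*$. But each set $\{b,c\}\cup Y$ is an answer set for $P^*\cup\{c\leftarrow\}$, so the consequence $a$ is lost. ∎

## 4 Order-Consistent Programs Define Fixed Point Hierarchies

**Proposition 2** ($\mathsf{ACA}_0$). *For nonempty $\Lambda$, (c) implies $\mathrm{FTR}(\Lambda)$. For $\Lambda=1$ it is enough to assume (c) for signed programs.*

*Proof.* Put $A(X,Y,x,y)$ in negation normal form. Positivity means that it has no literal $t\notin X$. An *instance* is a subformula of $A$ with numerals substituted for its free number variables. The *components* of a conjunction or disjunction are its two parts. The components of a quantified instance are obtained by dropping the quantifier and substituting a numeral for its variable.

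For each $\alpha\in\Lambda$ and instance $\psi$, take atoms $[\alpha,\psi]$ and $[\alpha,\psi]'$. Write $h(n,\alpha)$ for $[\alpha,A(X,Y,n,\alpha)]$. Let $P$ have the following rules.

1. If $\psi$ is a disjunction or is existential: $[\alpha,\psi]\leftarrow[\alpha,\chi]$ for each component $\chi$.
2. If $\psi$ is a conjunction or is universal: $[\alpha,\psi]\leftarrow\mathit{not}\ [\alpha,\psi]'$, and $[\alpha,\psi]'\leftarrow\mathit{not}\ [\alpha,\chi]$ for each component $\chi$.
3. If $\psi$ is $t\in X$, and $t$ has value $n$: $[\alpha,\psi]\leftarrow h(n,\alpha)$.
4. If $\psi$ is $t\in Y$, and $t$ has a value $(n,\beta)$ with $\beta<\alpha$: $[\alpha,\psi]\leftarrow h(n,\beta)$.
5. If $\psi$ is $t\notin Y$: $[\alpha,\psi]\leftarrow\mathit{not}\ h(n,\beta)$ when $t$ has such a value, and the fact $[\alpha,\psi]\leftarrow$ otherwise.
6. If $\psi$ is a true literal mentioning neither $X$ nor $Y$: the fact $[\alpha,\psi]\leftarrow$.

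Let $R$ consist of the rules with primed heads. The set of these heads is an answer set for $R$. Form $P^*$ as in Lemma 2.

Give $[\alpha,\psi]$ and $[\alpha,\psi]'$ level $\alpha$, and give $a,b,c$ the least level. Let $S$ consist of $b$ and all the atoms $[\alpha,\psi]$. No step of $P^*$ raises the level, and every step that keeps the level respects $S$. Two paths of opposite parities with the same ends cannot both respect $S$ throughout, so one of them lowers the level. Hence $P^*$ is a $\Lambda$-program, and it is signed if $\Lambda=1$.

By (c) and Lemma 2, $P$ has an answer set $W$. Let $H=\{(n,\alpha):h(n,\alpha)\in W\}$. An atom is in $W$ exactly when one of its rules has a true body. So, by induction on the finitely many subformulas of $A$, we have $[\alpha,\psi]\in W$ exactly when $\psi$ is true for $X=H_\alpha$ and $Y=H_{<\alpha}$. For $A$ itself this is (1). ∎

## 5 Kernels

A set of vertices of a digraph is *independent* if no edge has both ends in it. A *kernel* is an independent set that contains a successor of every vertex outside it. Equivalently, a vertex is in the kernel exactly when none of its successors is.

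Let $E(x)$ and $O(x)$ be the sets of vertices reached from $x$ by walks of even and odd length, so that $x\in E(x)$. A *level mapping* for a digraph satisfies $\lambda(y)<\lambda(x)$ whenever $y\in E(x)\cap O(x)$. The digraph is *strict* if $E(x)\cap O(x)$ is always empty.

The following construction is essentially that of Dung (1995). The vertices of the digraph $G_P$ are the derivations from $P$. There is an edge from $d$ to $e$ when the conclusion of $e$ is a negated subgoal in $d$.

**Proposition 3** ($\mathsf{ACA}_0$). *If $P$ is a $\Lambda$-program, then $G_P$ has a level mapping into $\Lambda$. If $G_P$ has a kernel, then $P$ is consistent.*

*Proof.* Give each derivation the level of its conclusion. By Fact 1 this is a level mapping. Let $K$ be a kernel and $X$ the set of its conclusions. A derivation has no successor in $K$ exactly when $X$ permits it. So $K$ is the set of derivations that $X$ permits, and $X=\Gamma_P(X)$. ∎

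## 6 Countable Strict Digraphs Need Only One Fixed Point

**Lemma 3 (Strictness Lemma).** *There are arithmetical formulas defining sets $\Phi(G,Z)$ and $\kappa(G,Z)$, the first positive in $Z$, for which $\mathsf{ACA}_0$ proves the following. If $G$ is a strict digraph and $Z=\Phi(G,Z)$, then $\kappa(G,Z)$ is a kernel of $G$.*

We will cut $G$ into bipartite blocks. In each block we run the usual construction of a least fixed point, but a vertex may enter only before its "deadline." The result is an independent set. Strictness lets us move the deadlines so that finitely many chosen vertices stay in this set while one more requirement on a kernel is met. As in pseudohierarchy arguments, the ordinals come from the supposition that there is no kernel.

*Proof.* The empty digraph has the empty kernel, so assume that $G$ is nonempty. List its vertices as $v_0,v_1,\dots$, with repetitions if necessary. All the auxiliary objects in Steps 1 and 2 are arithmetical in $G$, uniformly.

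*Step 1: blocks.* Put $x$ in *block* $i$ if $i$ is least with $x\in E(v_i)\cup O(v_i)$. Put $x$ in $S$ if $x\in E(v_i)$ for this $i$. Every edge stays in its block or leads to an earlier block. By strictness, an edge within a block has exactly one end in $S$.

*Step 2: deadlines.* Let $T$ be the tree of sequences $\sigma=\langle k_0,\dots,k_{n-1}\rangle$ such that

- each $k_j$ is $v_j$ or a successor of $v_j$, and
- every *proper* initial segment of $\sigma$ has an independent set of entries.

The entries of an infinite path through $T$ form a kernel. Give $T$ its Kleene–Brouwer order, and let $\Omega=3^T$. If $G$ has no kernel, then $\Omega$ is a well-order.

For $\sigma=\langle k_0,\dots,k_{n-1}\rangle\in T$ and a vertex $x$, the *deadline* $t_\sigma(x)\in\Omega$ is the following function on $T$.

- At $\langle k_0,\dots,k_{j-1}\rangle$, for $j<n$, its value is $0$ if $x\in O(k_j)$ and $2$ otherwise.
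- At $\sigma$ its value is $1$.
- Elsewhere its value is $0$.

If $z\in E(x)$, then $x\in O(k_j)$ implies $z\in O(k_j)$. Therefore

$$t_\sigma(z)\le t_\sigma(x)\qquad\text{for }z\in E(x).\tag{2}$$

Suppose that $\tau\in T$ extends $\sigma^\frown k$. (A sequence counts as extending itself.) The greatest point at which $t_\sigma(x)$ and $t_\tau(x)$ differ is $\sigma$. Since $E(k)$ and $O(k)$ are disjoint,

$$t_\sigma(x)<t_\tau(x)\ \text{ for }x\in E(k),\qquad t_\tau(x)<t_\sigma(x)\ \text{ for }x\in O(k).\tag{3}$$

*Step 3: a recursion.* We specify sets of vertices $N_\sigma$ and $N_\sigma^\gamma\subseteq S$, for $\sigma\in T$ and $\gamma\in\Omega$. Call a vertex *$\sigma$-free* if none of its successors in earlier blocks belongs to $N_\sigma$.

- (R1) For $x\in S$, we have $x\in N_\sigma^\gamma$ if and only if $\gamma<t_\sigma(x)$, the vertex $x$ is $\sigma$-free, and every $\sigma$-free successor of $x$ in the block of $x$ has a successor in that block belonging to $N_\sigma^\delta$ for some $\delta<\gamma$.
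- (R2) For $x\in S$, we have $x\in N_\sigma$ if and only if $x\in N_\sigma^\gamma$ for some $\gamma$.
- (R3) For $y\notin S$, we have $y\in N_\sigma$ if and only if $y$ has no successor in $N_\sigma$.

Treat all $\sigma$ simultaneously, and take the blocks in order. In each block, apply (R1) along $\Omega$, then (R2), then (R3). By Step 1, every clause refers only to earlier stages. So this is a single arithmetical recursion along the linear order $L$ made of $\omega$ consecutive copies of $\Omega+2$. It has the form

$$(u,l)\in J\iff\theta(u,l,J_{<l})\qquad(l\in L).$$

We turn it into a positive operator by Avigad's (1996) device. Put $\theta$ and $\neg\theta$ in negation normal form. Replace each literal $q\in J_{<l}$ by "$q$ has a stage below $l$ and $(q,1)\in Z$." Replace each literal $q\notin J_{<l}$ by "$q$ has no stage below $l$, or $(q,0)\in Z$." Call the results $\theta_1$ and $\theta_0$, respectively, and let

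$$\Phi(G,Z)=\{((u,l),e): l\in L,\ e\in\{0,1\},\ \theta_e(u,l,Z)\}.$$

Now let $Z=\Phi(G,Z)$, and suppose for a contradiction that $G$ has no kernel. Then $L$ is a well-order. By induction along $L$, exactly one of $((u,l),0)$ and $((u,l),1)$ belongs to $Z$, and $J=\{q:(q,1)\in Z\}$ obeys the recursion. So we have a family of sets satisfying (R1)–(R3).

*Step 4: each $N_\sigma$ is independent.* Suppose that $x\to y$ is an edge inside $N_\sigma$. By (R3), $x\in S$. So $x$ is $\sigma$-free, and $y$ lies in the block of $x$, outside $S$. By (R3), $y$ has no successor in $N_\sigma$, and in particular it is $\sigma$-free. But then (R1) for $x$ gives $y$ a successor in $N_\sigma$, a contradiction.

*Step 5: comparison.* Let $\tau\in T$ extend $\sigma^\frown k$. We claim that

$$N_\sigma\cap E(k)\subseteq N_\tau,\qquad N_\tau\cap O(k)\subseteq N_\sigma,\tag{4}$$

and that for every $\gamma$,

$$N_\sigma^\gamma\cap E(k)\subseteq N_\tau^\gamma,\qquad N_\tau^\gamma\cap O(k)\subseteq N_\sigma^\gamma.\tag{5}$$

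We use induction on blocks. Edges lead from $E(k)$ into $O(k)$ and from $O(k)$ into $E(k)$. So (4) for the earlier blocks gives the following in the current block:

$$\sigma\text{-free vertices of }E(k)\text{ are }\tau\text{-free, and }\tau\text{-free vertices of }O(k)\text{ are }\sigma\text{-free}.\tag{6}$$

Within this block we prove (5) by induction on $\gamma$. Let $x\in N_\sigma^\gamma\cap E(k)$. Then $\gamma<t_\tau(x)$ by (3), and $x$ is $\tau$-free by (6). Any $\tau$-free successor $y$ of $x$ in the block is $\sigma$-free by (6). Hence $y$ has a successor $z$ in the block with $z\in N_\sigma^\delta$ for some $\delta<\gamma$. Since $z\in E(k)$, induction gives $z\in N_\tau^\delta$. Thus $x\in N_\tau^\gamma$. The second inclusion of (5) follows by exchanging $\sigma$ with $\tau$ and $E(k)$ with $O(k)$.

Now (R2) gives (4) for the vertices of the block that lie in $S$. The other vertices of the block have all their successors among these or in earlier blocks, so (R3) gives (4) for them as well.

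*Step 6: meeting one requirement.* Let $\sigma\in T$ have length $n$ and an independent set of entries. We find $k$ such that $\sigma^\frown k\in T$ and $k\in N_\tau$ for every $\tau\in T$ extending $\sigma^\frown k$.

If $N_\sigma$ contains $v_n$ or a successor of $v_n$, let $k$ be such a vertex and apply (4).

Otherwise let $k=v_n$. Then $k$ is $\sigma$-free, and $k\in S$ by (R3). Let $\tau$ extend $\sigma^\frown k$, and put $\gamma=t_\sigma(k)$. By (3) and (6), $\gamma<t_\tau(k)$ and $k$ is $\tau$-free.

Consider a $\tau$-free successor $y$ of $k$ in the block of $k$. It lies outside $S$ and outside $N_\sigma$, so by (R3) it has a successor $z\in N_\sigma$. By (6), $y$ is $\sigma$-free. Hence $z$ lies in the same block, and $z\in S\cap E(k)$. By (R1), (R2) and (2), we have $z\in N_\sigma^\delta$ for some

$$\delta<t_\sigma(z)\le t_\sigma(k)=\gamma.$$

By (5), $z\in N_\tau^\delta$. This verifies (R1) for $k\in N_\tau^\gamma$, so $k\in N_\tau$.

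*Step 7: a path.* Call $\sigma\in T$ *secure* if its entries belong to $N_\tau$ for every $\tau\in T$ extending $\sigma$. The empty sequence is secure. By Step 4, a secure sequence has an independent set of entries, so by Step 6 it has a secure immediate extension. Security is arithmetical in $G$ and $Z$. Always taking the least suitable entry, we obtain an infinite path through $T$, and hence a kernel. This is the required contradiction.

*Step 8: uniformity.* We have proved in $\mathsf{ACA}_0$ that if $G$ is strict and $Z=\Phi(G,Z)$, then $G$ has a kernel. A standard compactness argument gives a fixed $m$ such that, provably, some kernel is $\Sigma^0_m$ in $G$ and $Z$.

Indeed, otherwise some model of $\mathsf{ACA}_0$ contains such $G$ and $Z$ with no $\Sigma^0_m(G,Z)$ kernel for any standard $m$. Discard all its sets except those arithmetically definable from $G$, $Z$ and number parameters. What remains is a model of $\mathsf{ACA}_0$. The hypotheses on $G$ and $Z$ are arithmetical and so still hold there, but $G$ has no kernel. This is impossible.

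Let $\kappa(G,Z)$ be the kernel with the least $\Sigma^0_m(G,Z)$ index, or $\emptyset$ if there is none. ∎

## 7 Proof of Level-by-Level Theorem

> *Restatement of Theorem 1.* Over $\mathsf{ACA}_0$, for each nonempty well-order $\Lambda$, statements (a), (b), (c) and $\mathrm{FTR}(\Lambda)$ are equivalent. For $\Lambda=1$ one may restrict to signed programs.

*Proof.* Signed programs are strict. So by Propositions 1–3, it remains to show from $\mathrm{FTR}(\Lambda)$ that every digraph $G$ with a level mapping $\lambda$ into $\Lambda$ has a kernel.

First we make the levels decrease weakly along edges. Let

$$\mu(x)=\min\{\lambda(w):x\in E(w)\cup O(w)\}.$$

If $x\to y$, then $\mu(y)\le\mu(x)$. Suppose that $y\in E(x)\cap O(x)$, and let $w$ attain the minimum for $x$. Then $y\in E(w)\cap O(w)$, so $\mu(y)\le\lambda(y)<\lambda(w)=\mu(x)$. Hence any set of vertices on which $\mu$ is constant induces a strict digraph.

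Apply $\mathrm{FTR}(\Lambda)$ to obtain sets $H_\alpha=G_\alpha\oplus Z_\alpha$ with two properties.

- $G_\alpha$ is the subgraph of $G$ induced by the vertices $x$ with $\mu(x)=\alpha$ that have no successor in $\bigcup_{\beta<\alpha}\kappa(G_\beta,Z_\beta)$.
- $Z_\alpha=\Phi(G_\alpha,Z_\alpha)$.

The first clause defines $G_\alpha$ arithmetically from $H_{<\alpha}$. When this definition is substituted into the second, the two clauses take the form (1) with a formula positive in $H_\alpha$.

By Lemma 3, $K_\alpha=\kappa(G_\alpha,Z_\alpha)$ is a kernel of $G_\alpha$. Let $K=\bigcup_\alpha K_\alpha$, and take a vertex $x$ with $\mu(x)=\alpha$. If $x$ is not in $G_\alpha$, then $x\notin K$ and $x$ has a successor in $K$. If $x$ is in $G_\alpha$, then any successor of $x$ in $K$ lies in $K_\alpha$, so $x\in K$ exactly when it has no successor in $K$. Thus $K$ is a kernel of $G$. ∎

*Proof of Corollary 1.* Part 3 is immediate. (Allowing set parameters in the scheme does not strengthen $\mathsf{FTR}_0$, since a parameter can be coded into the ordering of an initial copy of $\omega$.) Part 1 follows from Avigad's theorem, because $\mathrm{FTR}(n)$ implies $\mathrm{FTR}(1)$ and follows from $n$ uses of it.

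For part 2, observe that $\mathsf{ATR}_0$ is equivalent over $\mathsf{ACA}_0$ to the sentence $\forall G\,\exists Z\,(Z=\Phi(G,Z))$. This sentence is an instance of $\mathrm{FTR}(1)$, and by Lemma 3 and Proposition 3 it implies (a) for $\Lambda=1$.

Assume $\mathrm{FTR}(\omega)$ and fix a set $W$. Let $H_n$ code the Turing jump of $W\oplus H_{<n}$, together with a fixed point of $\Phi(G_{n,e},\cdot)$ for each $e$. Here $G_{n,e}$ is the $e$-th set recursively enumerable in $W\oplus H_{<n}$. This requirement has the form (1). The sets $G_{n,e}$ form a coded $\omega$-model that contains $W$, is closed under join, jump and Turing reducibility, and satisfies the sentence above.

Conversely, given $A$, take a coded $\omega$-model of $\mathsf{ATR}_0$ containing its parameters. Let $H_n$ be the first set in the model that satisfies (1) for $\alpha=n$. There is one, because $H_{<n}$ is a finite join of sets in the model and the model satisfies the relevant instance of $\mathrm{FTR}(1)$. This is an arithmetical recursion on indices, so $H$ exists in $\mathsf{ACA}_0$. ∎

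The proof also applies to Dung's (1995) theorem that limited controversial argumentation frameworks have stable extensions. In our terms, it says that a digraph has a kernel if there is no infinite sequence with $x_{j+1}\in E(x_j)\cap O(x_j)$. In $\mathsf{ACA}_0$ such a digraph has a level mapping: send $x$ to the Kleene–Brouwer least finite sequence of this kind that ends in $x$. By the argument above and Proposition 3, the countable case of Dung's theorem is also equivalent to $\mathsf{FTR}_0$.

## 8 Proof of Choice Theorem

> *Restatement of Theorem 2.* ZF proves (b) for strict programs. Over ZF, the axiom of choice is equivalent to each of Fages' theorem, Turner's theorem, (c) for $2$-programs, and (a) for strict programs.

*Proof.* Signed programs are consistent in ZF, by the following familiar argument. If $S$ is respected by all steps, then $\Gamma_P(X)\cap S$ depends only on $X\setminus S$, and $\Gamma_P(X)\setminus S$ depends only on $X\cap S$. The monotone operator $\Gamma_P^2$ has a fixed point $F$, and then $(F\cap S)\cup(\Gamma_P(F)\setminus S)$ is an answer set. By Proposition 1, (b) holds for signed programs.

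Now let $P$ be strict, let $a$ be a consequence of $P$, and let $X$ be an answer set for $P\cup\{a\leftarrow\}$. Put

$$U=\{b:a\notin P_b^+\cup P_b^-\}.$$

No step leaves $U$, and $a\notin U$. Let $Q$ be obtained from the rules of $P$ with heads outside $U$ by evaluating their subgoals in $U$ according to $X$.

We use the Splitting Set Theorem of Lifschitz and Turner (1994), which follows by cutting derivations at the atoms of $U$ and needs no choice. It says here that $X\setminus U$ is an answer set for $Q\cup\{a\leftarrow\}$, and that $(X\cap U)\cup Y$ is an answer set for $P$ whenever $Y$ is an answer set for $Q$. Hence $a$ is a consequence of $Q$.

By strictness, for each $b\notin U$ exactly one of $P_b^+$ and $P_b^-$ contains $a$. So every step of $Q$ respects $\{b:a\in P_b^+\}$, and $Q$ is signed. Therefore $X\setminus U$ is an answer set for $Q$, and $X$ is an answer set for $P$. The reverse inclusion in (b) holds for all programs. This proves the first assertion.

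For the second, choice implies Fages' theorem (Fages 1994). By Proposition 1 this implies Turner's theorem, which implies (c) for $2$-programs.

Assume (c) for $2$-programs, and let $P$ be strict. Form $P^*$ as in Lemma 2 with $R=\emptyset$. Giving $a,b,c$ level $0$ and all other atoms level $1$ makes $P^*$ a $2$-program. So $P$ is consistent.

Finally, assume that strict programs are consistent. We prove the axiom of multiple choice: for every family $\langle A_i\rangle_{i\in I}$ of nonempty sets, some function assigns to each $i$ a nonempty finite subset of $A_i$. In ZF this implies the axiom of choice (Jech 1973, Theorem 9.1).

We may assume that the sets $A_i$ are disjoint. Take as atoms the nonempty finite partial functions $p$ from some $A_i$ to $\{0,1\}$. Write $\bar p$ for $1-p$. Let $P$ consist of the rules

$$p\leftarrow\mathit{not}\ q\qquad(q\supseteq\bar p).$$

Every member of $P_p^+$ extends $p$, and every member of $P_p^-$ extends $\bar p$. Since $p$ is nonempty, no function extends both. So $P$ is strict and has an answer set $X$.

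Let $F_i$ be the set of atoms over $A_i$ that are not in $X$. For $p$ over $A_i$,

$$p\in F_i\iff\text{no extension of }\bar p\text{ belongs to }F_i.$$

It follows that $F_i$ is nonempty and closed under extension. If $p,q\in F_i$ had disjoint domains, then $q\cup\bar p$ would be an extension of $\bar p$ in $F_i$. So any two members of $F_i$ have intersecting domains.

Call a finite subset of $A_i$ a *transversal* if it meets all these domains. Each of the domains is a transversal, so there is a least size $m\ge1$ of a transversal. By a standard branching argument, there are only finitely many transversals of size $m$. To see this, show by downward induction on $|C|$ that each set $C\subseteq A_i$ with $|C|\le m$ lies in only finitely many of them. This is clear if $|C|=m$. If $|C|<m$, then $C$ misses some domain $D$, and every transversal containing $C$ contains one of the finitely many sets $C\cup\{d\}$ with $d\in D$.

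Assign to $i$ the union of the transversals of size $m$. It is a nonempty finite subset of $A_i$, defined from $X$ without any choices. ∎
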